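\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[T1]{fontenc}
\setlist[enumerate]{label=\rm(\roman*),leftmargin=*,noitemsep}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem*{algo}{Algorithm 1}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\title[Dictionary learning without regularization]{Saddle Points and Convergence in Error Constrained Dictionary Learning without Regularization}
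\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A dictionary is a collection of vectors from which signals are synthesized. Error constrained dictionary learning seeks the dictionary with the cheapest representations, subject to reconstructing every sample within a given threshold. Sheriff and Chatterjee wrote the dictionary update as a min-max problem, proved that it has a saddle point for finite data and positive regularization, and left the unregularized case open. We give a necessary and sufficient condition for a saddle point, with or without regularization. We then extend the theorem to compactly supported distributions, where it has a sharp threshold at dimension $1/2$: beyond it the multipliers may need finitely many point masses. Finally, for the unregularized $\ell_1$ problem and all but finitely many scalings of the thresholds, we prove that exact alternating minimization converges to a single stationary dictionary from every strictly feasible start. An example shows that exceptional scalings occur. We also give explicit iteration bounds.
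\end{abstract}

\maketitle

\section{Introduction}

Many signals are well approximated by combinations of a few vectors, called atoms, from a suitable dictionary. It is often better to learn the atoms from data than to fix them beforehand \cite{OF97,MBPS10}. When an acceptable error $\eps_t$ is known for each sample $x_t$, the natural learning problem is
\begin{equation}\label{eq:l1}
\begin{cases}
\underset{D,\,(f_t)_t}{\text{minimize}} & \frac1T\sum_{t=1}^T\|f_t\|_1\\
\text{subject to} & D\in\DD_1,\quad \|x_t-Df_t\|\le\eps_t\ \text{ for every }t,
\end{cases}
\end{equation}
where $\DD_1$ is the set of $n\times K$ matrices whose columns $d_1,\dots,d_K$ have length at most one.

Once the $f_t$ are fixed, the objective of \eqref{eq:l1} gives no reason to change $D$. Sheriff and Chatterjee \cite{SC19} overcame this by fixing only normalized codes, which turns the dictionary update into a convex-concave min-max problem. Their main result \cite[Proposition 3.2]{SC19} provides a saddle point when the data are finite and a regularization parameter $\delta$ is positive. However, a positive $\delta$ relaxes the error constraints, and \eqref{eq:l1} is the case $\delta=0$. For that case they report that saddle points usually exist in practice, and they leave their characterization open \cite[Remark 3.3]{SC19}. Their optimality conditions assume that multipliers exist, and the convergence of their alternating algorithm is not proved.

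The closest later work concerns one sample and a fixed dictionary. Saddle points of that problem are characterized in \cite{SC22}. In \cite{SRM22} its inner maximization is solved in closed form, for $\delta=0$ and costs homogeneous of order one, and smoothness and strong convexity are deduced. General convergence theorems for alternating methods use proximal terms or blockwise strong convexity, together with a smooth coupling \cite{ABRS10,XY13}. The algorithm of \cite{SC19} has none of these. Recovery theorems such as \cite{AAJN16,RS23} reach a stronger conclusion for other algorithms, but assume a generative model and a suitable initialization.

This article makes the following contributions.
\begin{itemize}[leftmargin=*]
\item Theorem \ref{thm:finite} determines when the dictionary update has a saddle point and when it is unique, for every $\delta\ge0$. This answers the question in \cite{SC19}.
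\item Theorem \ref{thm:dist} extends the existence theorem to distributions, and identifies those for which it holds with ordinary multipliers.
\item Theorems \ref{thm:opt} and \ref{thm:conv} show that, from a strictly feasible start, a saddle point exists at every iteration. For all but finitely many scalings of the thresholds, multipliers exist at all local minimizers of \eqref{eq:l1}, and the whole sequence of dictionaries converges.
\item Proposition \ref{prop:jam} shows that the exceptions cannot be removed. Theorem \ref{thm:rate} gives explicit iteration bounds, one of which covers the exceptional cases by slowly enlarging the thresholds.
\end{itemize}
The algorithmic guarantees concern stationarity and assume that the convex subproblems are solved exactly. We do not claim global optimality.

Several ideas come from elsewhere. Singular multipliers for almost sure constraints go back to Rockafellar and Wets \cite{RW76}. Point masses whose presence depends on dimension are known in Burg entropy maximization, from the work of Borwein and Lewis \cite{BL93}. Our proof that the exceptional scalings are finite in number adapts an argument of Bolte, Hochart and Pauwels \cite{BHP18}. We use the \L ojasiewicz inequality of \cite{BDL07} in the manner of \cite{AB09}, comparing with an auxiliary gradient step as in \cite{LL15}.

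Section \ref{sec:problem} states the problem. Section \ref{sec:main} contains the results and the algorithm, and Section \ref{sec:proofs} contains the proofs.

\section{The dictionary learning problem and its min-max form}\label{sec:problem}

The norm $\|\cdot\|$ is Euclidean, $B[x,\rho]$ is a closed ball, and $N_S(y)$ is the normal cone of a convex set $S$ at $y$. Matrices carry the trace inner product. The formulation below is that of \cite{SC19}.

\subsection{The encoding problem}

\begin{assumption}
The cost $c:\R^K\to[0,+\infty[$ is positively homogeneous of order $p>0$, and $V=\{f:c(f)\le1\}$ is convex and compact.
\end{assumption}

Since $c$ is finite, $0$ is an interior point of $V$. Let $\delta\ge0$, $x\in\R^n$ and $\|x\|>\eps\ge0$. The cost of encoding $x$ with a dictionary $D$ is
\[
C(D)=\inf\{\tau^p:\ c(f)^{1/p}\le\tau,\ \|x-Df\|\le\eps+\delta\tau\}.
\]
Substituting $s=1/\tau$ and $h=sf$ gives $C(D)=\min_{h\in V}j(Dh)$, where
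\[
j(z)=\inf\{s^{-p}:\ s>0,\ \phi(s,z)\ge0\},\qquad
\phi(s,z)=\eps s+\delta-\|sx-z\|.
\]
We call $h$ a \emph{code}. Put $q=p/(1+p)$, $r=(1+p)p^{-q}$, and
\[
g(\lambda)=\ip{\lambda}{x}-\eps\|\lambda\|,\qquad
\ell(z,\lambda)=r\,g(\lambda)^q-\delta\|\lambda\|-\ip{\lambda}{z}.
\]
Finally, define
\[
U=\begin{cases}
\{z:\ \phi(s,z)>0\text{ for some }s>0\}&\text{if }\eps+\delta>0,\\
\{sx:\ s>0\}&\text{if }\eps=\delta=0.
\end{cases}
\]
For $\delta=0<\eps$, this is the open cone $\{z:\ip xz>\sqrt{\|x\|^2-\eps^2}\,\|z\|\}$.

\subsection{The Dictionary Learning Problem (DLP)}

We index the data by a compact metric space $\Omega$, with distance written $|t-t'|$. It carries a Borel probability measure $\PP$ of full support, and $\E$ denotes integration over $t$. The maps $t\mapsto x_t$ and $t\mapsto\eps_t$ are Lipschitz, and $\|x_t\|>\eps_t\ge0$. A subscript $t$ indicates an object formed with $(x_t,\eps_t)$. \emph{Finite data} means $\Omega=\{1,\dots,T\}$ with uniform $\PP$. For a compactly supported distribution on $\R^n$, take $\Omega$ to be its support and $x_t=t$.

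Let $\DD\subset\R^{n\times K}$ be nonempty, convex and compact. The DLP is to minimize $F(D)=\E\,C_t(D)$ over $\DD$. Given codes $h=(h_t)_t$, the \emph{dictionary update} is
\begin{equation}\label{eq:minmax}
\min_{D\in\DD}\ \sup_{\lambda}\ L(D,\lambda),\qquad L(D,\lambda)=\E\,\ell_t(Dh_t,\lambda_t),
\end{equation}
where $\lambda=(\lambda_t)_t$ is integrable and $g_t(\lambda_t)>0$ almost surely. Any other value of $r>0$ only rescales $\lambda$ and $L$. Thus \eqref{eq:minmax} covers all the pairs $(r,q)$ in \cite[Proposition 3.2]{SC19}.

We write $\Phi(D,h)=\E\,j_t(Dh_t)$. A dictionary $D\in\DD$ is \emph{admissible} for $h$ if $Dh_t\in U_t$ for every $t$.

\section{Main results, algorithms and discussion}\label{sec:main}

We begin with one sample. Put $A=\|x\|^2-\eps^2$ and
\[
m(z)=\frac{\ip xz+\eps\delta}{A},\qquad
\Delta(z)=m(z)^2-\frac{\|z\|^2-\delta^2}{A},\qquad
\sigma(z)=m(z)+\sqrt{\Delta(z)},
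\]
the last being defined where $\Delta\ge0$. In the next lemma, the supremum formula is essentially that of \cite{SC22}. For $\delta=0$ and $p=1$, the expressions for $j$ and its gradient are in \cite{SRM22}.

\begin{lemma}\label{lem:one}
\leavevmode
\begin{enumerate}
\item The function $j$ is convex and lower semicontinuous. It equals $\sigma^{-p}$ on $\dom j=\{\Delta\ge0,\sigma>0\}$, a set whose relative interior is $U$. Moreover, $j(z)=\sup_{g(\lambda)>0}\ell(z,\lambda)$. The set of maximizers is $-\partial j(z)$, and it is nonempty if and only if $z\in U$.
\end{enumerate}
In the remaining assertions let $\eps+\delta>0$.
\begin{enumerate}[resume]
\item We have $U=\{\Delta>0,\sigma>0\}$ and
\[
\overline U=\{\Delta\ge0,\sigma\ge0\}
=\{z:\ \delta+\ip wz\ge0\text{ whenever }\|w\|=1,\ g(w)\ge0\}.
\]
\item On $\dom j$, the unit vector $u(z)=(\sigma x-z)/(\eps\sigma+\delta)$ satisfies
\begin{equation}\label{eq:gu}
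g(u)=\frac{A\sqrt\Delta}{\eps\sigma+\delta}=\frac{\delta+\ip uz}{\sigma}.
\end{equation}
On $U$ the function $j$ is analytic, and $\Lambda(z):=-\nabla j(z)=p\sigma^{-p-1}u/g(u)$.
\item If $z\in\dom j$ and $\ip{u(z)}{\xi}>0$, then $z+\alpha\xi\in U$ and $j(z+\alpha\xi)<j(z)$ for all small $\alpha>0$.
\item For each compact $J\subset\,]0,+\infty[$ there is $\mu>0$ such that
\[
j(z')\ge j(z)-\ip{\Lambda(z)}{z'-z}+\mu\|z'-z\|^2
\]
whenever $z\in U$, $z'\in\dom j$ and $\sigma(z),\sigma(z')\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\phi$ is jointly concave, $j$ and $U$ are convex. On bounded parts of a sublevel set of $j$, the optimal $s$ stays in a compact subset of $]0,+\infty[$, so $j$ is lower semicontinuous. The identity
\begin{equation}\label{eq:quad}
(\eps s+\delta)^2-\|sx-z\|^2=A\big(\Delta(z)-(s-m(z))^2\big)
\end{equation}
gives the descriptions of $j$, $\dom j$ and $U$, and shows that $\|u\|=1$. It also shows that $\{\Delta\ge0,\sigma\ge0\}=\bigcup_{s\ge0}B[sx,\eps s+\delta]$. This set is closed, and the relatively open convex set $U$ is dense in it. For a unit vector $w$, the infimum of $\ip w\cdot$ over it is $\inf_{s\ge0}sg(w)-\delta$. This proves (ii) and identifies the relative interior of $\dom j$.

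Formula \eqref{eq:gu} follows by substitution. Differentiating $\phi(\sigma(z),z)=0$ gives $\nabla\sigma=u/g(u)$ on $U$, proving (iii). Under the hypothesis of (iv), $\phi(\sigma(z),z+\alpha\xi)>0$ for small $\alpha>0$, which proves (iv).

Next,
\[
\inf_z\big(j(z)+\ip\lambda z\big)=\inf_{s>0}\big(s^{-p}+sg(\lambda)\big)-\delta\|\lambda\|.
\]
This is $rg(\lambda)^q-\delta\|\lambda\|$ if $g(\lambda)\ge0$, and $-\infty$ otherwise. By biconjugation, $j(z)=\sup_{g(\lambda)\ge0}\ell(z,\lambda)$, with maximizers $-\partial j(z)$. The supremum over the dense subset $\{g>0\}$ is the same. A maximizer satisfies
\[
\sigma^{-p}=\ell(z,\lambda)\le\sigma^{-p}+\ip{\lambda}{\sigma x-z}-(\eps\sigma+\delta)\|\lambda\|\le\sigma^{-p}.
\]
Equality in the first inequality forces $g(\lambda)=p\sigma^{-p-1}>0$. If $\eps+\delta>0$, equality in the second makes $\lambda$ a positive multiple of $u$, so $z\in U$ by \eqref{eq:gu}. If $\eps=\delta=0$, then $U=\dom j$. Conversely, $\partial j$ is nonempty on the relative interior of $\dom j$. This completes (i).

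Finally, write $\sigma',u'$ for the values at $z'$. From $z'=\sigma'x-(\eps\sigma'+\delta)u'$ and (iii),
\begin{multline*}
j(z')-j(z)+\ip{\Lambda(z)}{z'-z}\\
=\big[\sigma'^{-p}-\sigma^{-p}+p\sigma^{-p-1}(\sigma'-\sigma)\big]
+\tfrac12\|\Lambda(z)\|(\eps\sigma'+\delta)\|u'-u\|^2 .
\end{multline*}
Since $\|\Lambda(z)\|\ge p\sigma^{-p-1}/\|x\|$, this dominates a positive multiple of $|\sigma'-\sigma|^2+\|u'-u\|^2$. Also $\|z'-z\|\le2\|x\||\sigma'-\sigma|+(\eps\sigma'+\delta)\|u'-u\|$, and (v) follows.
\end{proof}

The maximization in \eqref{eq:minmax} is pointwise in $t$, and $L$ is affine in $D$. Hence $(D,\lambda)$ is a saddle point exactly when
\begin{equation}\label{eq:saddle}
-\lambda_t\in\partial j_t(Dh_t)\ \text{ almost surely},\qquad \E[\lambda_th_t^\top]\in N_\DD(D).
\end{equation}
In that case $D$ minimizes $\Phi(\cdot,h)$ over $\DD$.

\subsection{Saddle points of the dictionary update}

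\begin{theorem}\label{thm:finite}
Consider finite data, arbitrary codes $h$, and $\delta\ge0$. Suppose that $\eps_t+\delta>0$ for all $t$, or that $\DD$ is the intersection of a polyhedral cone with a compact convex neighbourhood of $0$.
\begin{enumerate}
\item Problem \eqref{eq:minmax} has a saddle point if and only if some dictionary is admissible for $h$. In that case every minimizer of $\Phi(\cdot,h)$ is admissible and belongs to a saddle point.
\item Suppose a saddle point exists. All saddle points have the same vectors $Dh_t$, and the same $\lambda_t$ whenever $\eps_t+\delta>0$. For $\DD=\DD_1$, let $I$ be the set of $i$ such that $\|d_i\|<1$ in some minimizer. The minimizer is unique if and only if the vectors $(h_t(i))_t\in\R^T$, $i\in I$, are linearly independent.
\item For $\delta=0$ and $\DD=\DD_1$, each of the following is also equivalent to the existence of a saddle point.
\begin{enumerate}[label=\rm(\alph*)]
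\item If $\sum_t\nu_th_t^\top=0$ and $\ip{\nu_t}{x_t}\ge\eps_t\|\nu_t\|$ for all $t$, then $\ip{\nu_t}{x_t}=0$ for all $t$.
\item The value $v(\delta')$ of \eqref{eq:minmax} with parameter $\delta'$ satisfies $v(0)<+\infty$ and $v(0)-v(\delta')=o(\sqrt{\delta'})$ as $\delta'\downarrow0$.
\end{enumerate}
When they hold, $v(0)-v(\delta')=O(\delta')$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second hypothesis on $\DD$ covers $\DD_1$ and its nonnegative part, with no restriction on the thresholds. If $\delta>0$, then $D=0$ is admissible in $\DD_1$, which recovers the existence assertion of \cite[Proposition 3.2]{SC19}. The uniqueness asserted there needs the qualification in (ii): for example, an atom that no code uses is arbitrary.
\end{remark}

For a distribution, multipliers can concentrate on sets of vanishing probability. The sublinear term of $L$ contributes nothing in such a limit. We therefore also consider the \emph{extended problem}, whose objective is
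\begin{equation}\label{eq:ext}
L(D,\lambda)-\sum_l\big(\delta\|\omega_l\|+\ip{\omega_l}{Dh_{t_l}}\big).
\end{equation}
Here the maximizing player chooses $\lambda$ together with finitely many \emph{point masses} $(t_l,\omega_l)\in\Omega\times\R^n$ satisfying $g_{t_l}(\omega_l)\ge0$. Whether they are needed is governed by the condition
\begin{equation}\label{eq:riesz}
\E\,|t-t_0|^{-1/2}=+\infty\qquad\text{for every }t_0\in\Omega .
\end{equation}

\begin{theorem}\label{thm:dist}
Let $\delta\ge0$ and $\eps_t+\delta>0$ for all $t$.
\begin{enumerate}
\item For every Lipschitz $h:\Omega\to\R^K$ that has an admissible dictionary, the extended problem has a saddle point with at most $nK$ point masses.
\item If \eqref{eq:riesz} holds, then \eqref{eq:minmax} itself has a saddle point for every such $h$.
\item Conversely, let $\DD=\DD_1$ and $K\ge n$, and let the $x_t$ span a space of dimension at least two. If \eqref{eq:riesz} fails, then there is such an $h$ for which \eqref{eq:minmax} has no saddle point.
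\end{enumerate}
\end{theorem}

\begin{remark}
Finite data satisfy \eqref{eq:riesz}. If balls of small radius $\rho$ have measure comparable to $\rho^a$, then \eqref{eq:riesz} holds exactly when $a\le1/2$. It fails for every bounded density. Replacing $(h,\delta)$ by $(\alpha h,\alpha\delta)$ with $\alpha>0$ does not affect existence, so the codes in (iii) can be scaled into $V$. Thus the existence theorem of \cite{SC19} does not extend to densities without point masses, even for positive $\delta$. As in that theorem, the codes here need not be optimal for any dictionary.
\end{remark}

\subsection{Optimality conditions}

From now on $\eps_t+\delta>0$ for all $t$. Codes $h$ are \emph{optimal} for $D$ if each $h_t$ minimizes $j_t(D\,\cdot)$ over $V$.

\begin{definition}\label{def:jam}
Consider finite data and $D\in\DD$.
\begin{itemize}[leftmargin=*]
\item The pair $(D,h)$, and also $D$, is \emph{stationary} if $h$ is optimal for $D$, $D$ is admissible for $h$, and $\E[\Lambda_t(Dh_t)h_t^\top]\in N_\DD(D)$.
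\item $D$ is \emph{strictly feasible} if $\delta>0$, or if each $x_t$ is at distance less than $\eps_t$ from the range of $D$.
\item $D$ is \emph{jammed} if $\delta=0$, $F(D)<+\infty$, and for some nonempty $I\subset\Omega$ there are vectors $f_t$, unit vectors $u_t$ and numbers $b_t>0$ such that
\begin{equation}\label{eq:jam}
x_t=Df_t+\eps_tu_t,\quad D^\top u_t=0\quad(t\in I),\qquad
\sum_{t\in I}b_tu_tf_t^\top\in N_\DD(D).
\end{equation}
\end{itemize}
\end{definition}

Stationarity is the first order condition for minimizing $\Phi$ jointly in $(D,h)$, which is the subject of \cite[Proposition 3.6]{SC19}. In \eqref{eq:jam}, the range of $D$ is tangent to the balls $B[x_t,\eps_t]$, $t\in I$. A jammed dictionary therefore has rank less than $n$ and is not strictly feasible.

\begin{theorem}\label{thm:opt}
Consider finite data.
\begin{enumerate}
\item Suppose $F(D)<+\infty$, $D$ is not jammed, and $h$ is optimal for $D$. Then \eqref{eq:minmax} has a saddle point, and every minimizer of $\Phi(\cdot,h)$ is strictly feasible. If $D$ is a local minimizer of $F$ on $\DD$, then $(D,h)$ is stationary.
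\item If $\DD$ is semialgebraic, there is a finite set $\Theta$, independent of $c$, such that no dictionary is jammed for the thresholds $(\theta\eps_t)_t$ when $\theta\in\,]0,1]\setminus\Theta$.
\end{enumerate}
\end{theorem}

\subsection{The alternating algorithm}

We analyse Algorithm 1 of \cite{SC19}, adding only a rule for breaking ties.

\begin{algo}
Start from a strictly feasible $D^0$. For $k=0,1,\dots$, choose codes $h^k$ that are optimal for $D^k$, and let $D^{k+1}$ minimize $\Phi(\cdot,h^k)$ over $\DD$. When $\DD=\DD_1$, leave unchanged every atom $i$ with $h_t^k(i)=0$ for all $t$.
\end{algo}

The values $F_k=F(D^k)$ are finite and decrease to a limit $F_\infty$.

\begin{theorem}\label{thm:conv}
Consider Algorithm 1 for finite data and $\delta\ge0$.
\begin{enumerate}
\item Every dictionary update has a saddle point. For each cluster point $(D,h)$ of $(D^k,h^k)_k$, either $(D,h)$ is stationary or $D$ is jammed.
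\item Suppose $\DD$ and $V$ are semialgebraic and no cluster point of $(D^k)_k$ is jammed. Then there is $\gamma>0$ such that $F_k-F_\infty=O(k^{-1-2\gamma})$, and the vectors $D^kh_t^k$ and the saddle point multipliers converge with error $O(k^{-\gamma})$.
\item If, in addition, $\delta=0$, $\DD=\DD_1$ and $c=\|\cdot\|_1$, then $D^k$ converges to a stationary dictionary with error $O(k^{-\gamma/2})$.
\end{enumerate}
\end{theorem}

Assertion (iii) allows repeated atoms, nonunique codes, and atoms whose usage tends to zero. Combining it with Theorem \ref{thm:opt}(ii) gives the following.

\begin{corollary}
Let $0<\eps_t<\|x_t\|$ for $t=1,\dots,T$. For all but finitely many $\theta\in\,]0,1]$, Algorithm 1 applied to \eqref{eq:l1} with thresholds $(\theta\eps_t)_t$ converges to a stationary dictionary from every strictly feasible start. This includes every start of rank $n$.
\end{corollary}

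\begin{proposition}\label{prop:jam}
Consider \eqref{eq:l1} with $K=2$ and
\[
x_1=(1,0,1),\quad x_2=(1,0,-1),\quad x_3=(0,4,-4),\qquad(\eps_1,\eps_2,\eps_3)=(1,1,5).
\]
There are strictly feasible starts for which every cluster point of Algorithm 1 is jammed, and is neither stationary nor a local minimizer.
\end{proposition}

For explicit bounds, we measure the failure of stationarity by
\[
\Gamma_k=\max_{D'\in\DD}\E\,\ip{\Lambda_t(D^kh_t^k)}{(D'-D^k)h_t^k}\ \ge0 .
\]
This vanishes exactly when $\E[\Lambda_t(D^kh^k_t)(h^k_t)^\top]\in N_\DD(D^k)$.

\begin{theorem}\label{thm:rate}
Let $\delta=0$, $p=1$, and $\eps_t\ge\chi\|x_t\|$ for all $t$, where $\chi>0$. Put $R=\max\{\|Dh\|:D\in\DD,\ h\in V\}$.
\begin{enumerate}
\item Let $\Omega$ be arbitrary, and suppose $w:=\min_{\|u\|=1}\E\max\{g_t(u),0\}>0$. Run Algorithm 1 with measurable codes and $F_0<+\infty$. With $\kappa=RF_0/w$,
\[
\sum_{k\ge0}(\Gamma_k/F_k)^2\le\frac{272\,\kappa^4\log\kappa}{\chi}.
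\]
\item Consider any finite data, and let $0<\eta\le1/2$. Let $D^1$ have finite cost $F_*$ for the thresholds $((1-\eta)\eps_t)_t$. For $k=1,\dots,N$, perform iteration $k$ and compute $\Gamma_k$ with the thresholds $((1-\eta+\eta k/N)\eps_t)_t$. With $\kappa=2RTF_*/(\eta\min_t\eps_t)$,
\[
\min_{1\le k\le N}\Gamma_k\le\frac{33\,\kappa^2F_*}{\sqrt{\chi N}}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The condition $w>0$ says that no hyperplane through $0$ meets almost all the balls $B[x_t,\eps_t]$. The bound in (i) depends on the data and the dimensions only through $\kappa$ and $\chi$. In (ii), every iterate respects the original error constraints, while approximate stationarity refers to thresholds within a factor $1-\eta$ of the original ones.
\end{remark}

\section{Proofs}\label{sec:proofs}

Below, $c_0$ and $C_0$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
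(i) By \eqref{eq:saddle} and Lemma \ref{lem:one}(i), the dictionary in a saddle point is admissible. Conversely, let $\bar D$ be admissible. Then $\Phi(\cdot,h)$ has a minimizer $D$ with finite value.

We use the subdifferential sum and chain rules \cite[Theorems 23.8, 23.9]{Roc70}. They apply if one point meets all the relevant domains in their relative interiors, where for a polyhedral function membership in the domain suffices. If all $\eps_t+\delta>0$, the conditions $D'h_t\in U_t$ are open, so they hold at some relative interior point of $\DD$. Otherwise $\delta=0$ and the $U_t$ are cones. Then $\bar D/2$ is admissible, lies in the polyhedral cone, and is interior to the neighbourhood of $0$. In either case the rules apply, and optimality of $D$ gives \eqref{eq:saddle}.

(ii) Each $j_t$ is strictly convex on $U_t$. This follows from Lemma \ref{lem:one}(v), or from $j_t(sx_t)=s^{-p}$ if $\eps_t=\delta=0$. Hence the vectors $z_t=Dh_t$ are unique, and $\lambda_t=\Lambda_t(z_t)$ if $\eps_t+\delta>0$. The minimizers are precisely the $D\in\DD$ with $Dh_t=z_t$ for all $t$.

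Let $\DD=\DD_1$. By strict convexity of the ball, all minimizers share the atoms outside $I$. By averaging, one minimizer has $\|d_i\|<1$ for all $i\in I$. There is thus a second minimizer exactly when $\sum_{i\in I}h_t(i)\xi_i=0$ for all $t$, for some vectors $\xi_i$ not all zero. This is the stated linear dependence.

(iii) For $\delta=0$, a functional $\ip{\nu_t}{\cdot}$ is nonnegative on $U_t$ exactly when $g_t(\nu_t)\ge0$. Let $D$ be admissible and let $(\nu_t)_t$ satisfy the hypotheses of (a). The numbers $\ip{\nu_t}{Dh_t}$ are nonnegative and sum to zero, so each is zero. As $U_t$ is relatively open, $\nu_t$ vanishes on $U_t$, which contains $x_t$.

If no dictionary is admissible, then by scaling the subspace $\{(Dh_t)_t:D\in\R^{n\times K}\}$ misses the relatively open cone $\prod_tU_t$. By \cite[Theorem 11.2]{Roc70}, some functional $(\nu_t)_t$ vanishes on the subspace and is positive on the cone. It violates (a).

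If $(D,\lambda)$ is a saddle point for $\delta=0$, then using the same $\lambda$ with parameter $\delta'$ gives $v(0)\ge v(\delta')\ge v(0)-\delta'\E\|\lambda_t\|$. Suppose instead that $v(0)<+\infty$ and there is no saddle point. For a minimizer $D$, some $z=Dh_t$ lies in $\dom j_t\setminus U_t$. Then $\eps_t>0$, $\Delta_t(z)=0$ and $m_t(z)>0$. Changing the parameter to $\delta'$ increases $m_t(z)$ and makes $\Delta_t(z)\ge c_0\delta'$. So $j_t(z)$ decreases by at least $c_0\sqrt{\delta'}$ for small $\delta'$. No other term increases, and (b) fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
The functions $m_t(z)$ and $\Delta_t(z)$ are jointly Lipschitz for bounded $z$. In particular, $\{(t,z):z\in U_t\}$ is open, and $j_t(z)$ and $\Lambda_t(z)$ are continuous on it. By compactness of $\Omega$, the function $\Phi(\cdot,h)$ is continuously differentiable near every admissible dictionary.

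\emph{An integrability estimate.} Let $\bar D$ be admissible. There are $\rho,M>0$ such that $j_t\le M$ on $B[\bar Dh_t,\rho]$ for all $t$. By Fatou's lemma, $\Phi(\cdot,h)$ is lower semicontinuous and has a minimizer $D$. Put $z_t=Dh_t$. Then $z_t\in\dom j_t$ almost surely. Continuity and full support give $z_t\in\overline{U_t}$ for every $t$.

For $0<\alpha<1$, the dictionary $D_\alpha=D+\alpha(\bar D-D)$ is admissible. Put $\lambda_t^\alpha=\Lambda_t(D_\alpha h_t)$. The gradient inequality at $D_\alpha h_t$, evaluated at $\bar Dh_t-\rho\lambda_t^\alpha/\|\lambda_t^\alpha\|$, yields
\[
\rho\|\lambda_t^\alpha\|\le M+\ip{\lambda_t^\alpha}{(\bar D-D_\alpha)h_t}.
\]
The last term has nonpositive mean, because $\alpha\mapsto\Phi(D_\alpha,h)$ is nondecreasing. Hence $\E\|\lambda_t^\alpha\|\le M/\rho$.

Lemma \ref{lem:one}(iii) and the bound $g_t(u)\le\|x_t\|$ give $\|\Lambda_t\|\ge c_0/\min\{\sigma_t,\sqrt{\Delta_t}\}$ on bounded sets, uniformly in $t$. Put $\mu_t=\min\{\sigma_t(z_t),\sqrt{\Delta_t(z_t)}\}$. Letting $\alpha\downarrow0$ and using Fatou's lemma, we obtain
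\begin{equation}\label{eq:int}
\E[1/\mu_t]<+\infty .
\end{equation}
Thus $z_t\in U_t$ almost surely. By Fatou's lemma again, $\lambda_t=\Lambda_t(z_t)$ is integrable. Put $G=\E[\lambda_th_t^\top]$.

\emph{Proof of (ii).} The function $\mu$ is H\"older continuous with exponent $1/2$. If $\mu_{t_0}=0$, then $1/\mu_t\ge c_0|t-t_0|^{-1/2}$, so \eqref{eq:int} contradicts \eqref{eq:riesz}. Therefore $D$ is admissible. Its first order condition is $G\in N_\DD(D)$, which gives \eqref{eq:saddle}.

\emph{Proof of (i).} Let $D'$ be admissible. The difference quotients of $j_t$ at $z_t$ in the direction $(D'-D)h_t$ are bounded above uniformly in $t$, and decrease to $-\ip{\lambda_t}{(D'-D)h_t}$. Monotone convergence gives $\ip{G}{D'-D}\le0$. Define the finite convex function
\[
\psi(D')=\max\{-\delta-\ip{w}{D'h_t}:\ t\in\Omega,\ \|w\|=1,\ g_t(w)\ge0\}.
\]
By Lemma \ref{lem:one}(ii), $\psi(D)\le0$ and $\psi(\bar D)\le-\rho$. Every $D'\in\DD$ with $\psi(D')\le0$ is a limit of admissible dictionaries along the segment towards $\bar D$. So $D$ maximizes $\ip G\cdot$ on $\DD\cap\{\psi\le0\}$, and Slater's condition holds. Hence $G\in N_\DD(D)+b\,\partial\psi(D)$ for some $b\ge0$ with $b\psi(D)=0$.

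By Danskin's theorem, $\partial\psi(D)$ is the convex hull of the matrices $-wh_t^\top$ over maximizing pairs $(t,w)$. Carath\'eodory's theorem for cones now provides at most $nK$ point masses with
\[
G+\sum_l\omega_lh_{t_l}^\top\in N_\DD(D),\qquad\delta\|\omega_l\|+\ip{\omega_l}{z_{t_l}}=0 .
\]
The first relation says that $D$ minimizes \eqref{eq:ext}. Every point mass satisfies $\delta\|\omega\|+\ip{\omega}{z_t}\ge0$, so the second says that $\lambda$ and these masses maximize it.

\emph{Proof of (iii).} Fix $t_0$ with $\E|t-t_0|^{-1/2}<+\infty$. Then $\PP(\{t_0\})=0$. We use the subscript $0$ for $t_0$. Padding codes with zeros, we may take $K=n$. Let $W$ be the span of the data. We shall solve one problem explicitly and then alter its codes near $t_0$.

\emph{Step 1: the unperturbed problem.} We have $\Lambda_t(x_t)=a_tx_t$ with $a_t>0$. Choose orthonormal coordinates in which $\E[a_tx_tx_t^\top]$ is diagonal. This matrix then belongs to $N_\DD(\mathrm{Id})$, so $\mathrm{Id}$ minimizes $\Psi(D)=\E\,j_t(Dx_t)$. By Lemma \ref{lem:one}(v), every minimizer satisfies $Dx_t=x_t$ almost surely, and hence is the identity on $W$.

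Since $\dim W\ge2$, there is a unit vector $u\in W$ with $g_0(u)=0$. The vector $y=x_0-(\eps_0+\delta)u$ is nonzero and satisfies $m_0(y)=1$ and $\delta+\ip uy=0$. Choose $\beta>0$ so small that
\begin{equation}\label{eq:near}
\phi_t(1,Dx_t)\ge\tfrac12(\eps_t+\delta)\ \text{ for all }t,\qquad m_0(Dy')\ge\tfrac12
\end{equation}
whenever $\|(D-\mathrm{Id})|_W\|<\beta$, $y'\in W$ and $\|y'-y\|<\beta$. By compactness and lower semicontinuity, there is $\zeta>0$ such that, for $D\in\DD$,
\begin{equation}\label{eq:level}
\Psi(D)\le\Psi(\mathrm{Id})+\zeta\quad\Longrightarrow\quad\|(D-\mathrm{Id})|_W\|<\beta .
\end{equation}

\emph{Step 2: the perturbed codes.} Put $\bar D=(1+\alpha)^{-1}(\mathrm{Id}+\alpha uy^\top/\|y\|)$. Its operator norm is at most one, so $\bar D\in\DD$. For small $\alpha>0$ we have $\Psi(\bar D)\le\Psi(\mathrm{Id})+\zeta$. Also $\bar Dy\in U_0$, because $\phi_0(1,y+\alpha\|y\|u)>0$ and $U_0$ is stable under multiplication by numbers in $]0,1]$.

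Fix such an $\alpha$. Then fix $y'=y-\alpha'u$, with $0<\alpha'<\beta$ so small that $\bar Dy'\in U_0$. By Lemma \ref{lem:one}(ii), $y'\notin\overline{U_0}$. For $0<\eta<1$, define the Lipschitz codes
\[
h_t^\eta=(1-\theta_t)y'+\theta_tx_0+(x_t-x_0),\qquad\theta_t=\min\{1,|t-t_0|/\eta\}.
\]
If $|t-t_0|\ge\eta$, then $h_t^\eta=x_t$. Otherwise $\bar Dh_t^\eta$ is within $O(\eta)$ of the segment $[\bar Dy',\bar Dx_0]\subset U_0$. Hence $\bar D$ is admissible for $h^\eta$ when $\eta$ is small, and $\Phi(\bar D,h^\eta)\to\Psi(\bar D)$ by bounded convergence.

\emph{Step 3: there is no saddle point for small $\eta$.} Suppose that saddle points $(D^\eta,\lambda^\eta)$ exist along a sequence $\eta\to0$. We may assume $D^\eta\to D$. Fatou's lemma gives
\[
\Psi(D)\le\liminf\Phi(D^\eta,h^\eta)\le\Psi(\bar D).
\]
By \eqref{eq:level}, the bounds \eqref{eq:near} hold for $D$ and eventually for $D^\eta$. As in the integrability estimate, $D^\eta y'=D^\eta h_{t_0}^\eta\in\overline{U_0}$. So $s_\eta=\sigma_0(D^\eta y')$ is defined, bounded, and at least $1/2$.

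Let $0<|t-t_0|<\eta$ and $s=(1-\theta_t)s_\eta+\theta_t\ge1/2$. Concavity of $\phi_0$ and the Lipschitz dependence on $t$ give, for small $\eta$,
\[
\phi_t(s,D^\eta h_t^\eta)\ge\tfrac12\theta_t(\eps_0+\delta)-C_0\eta\theta_t\ge c_0\theta_t .
\]
By \eqref{eq:quad}, we have $\sigma_t\ge1/2$ and $\Delta_t\ge c_0\theta_t$ at $D^\eta h_t^\eta$. Lemma \ref{lem:one}(iii) then gives
\[
\|\lambda_t^\eta\|\le C_0\theta_t^{-1/2}\le C_0|t-t_0|^{-1/2}.
\]
For $|t-t_0|\ge\eta$, the multipliers are uniformly bounded by \eqref{eq:near}. We may therefore pass to the limit in \eqref{eq:saddle} by dominated convergence, obtaining $\E[\Lambda_t(Dx_t)x_t^\top]\in N_\DD(D)$. Thus $D$ minimizes $\Psi$. It follows that $y'=Dy'=\lim D^\eta y'\in\overline{U_0}$, a contradiction.
\end{proof}

The remaining proofs use the first order condition for the codes. Write $u_t=u_t(Dh_t)$. By Lemma \ref{lem:one}(iv), every optimal code of finite cost satisfies
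\begin{equation}\label{eq:code}
\ip{u_t}{Dh_t}=\max_{h'\in V}\ip{u_t}{Dh'}.
\end{equation}
Conversely, if $Dh_t\in U_t$, then \eqref{eq:code} implies that $h_t\in V$ is optimal, by convexity.

\begin{lemma}\label{lem:alt}
Consider finite data, $D\in\DD$ and codes in $V$. Suppose that $\Phi(D,h)<+\infty$ and that \eqref{eq:code} holds for all $t$. If $D$ is strictly feasible, it is admissible for $h$. If $D$ is not jammed, some dictionary is admissible for $h$.
\end{lemma}

\begin{proof}
Let $I=\{t:Dh_t\notin U_t\}$. Both claims hold if $I$ is empty. For $t\in I$, \eqref{eq:gu} and \eqref{eq:code} give $\delta+\max_{h'\in V}\ip{D^\top u_t}{h'}=0$. As $0$ is interior to $V$, this forces $\delta=0$ and $D^\top u_t=0$. Moreover $x_t=Df_t+\eps_tu_t$ with $f_t=h_t/\sigma_t(Dh_t)$. So $D$ is not strictly feasible if $I$ is nonempty.

Suppose some $D'\in\DD$ has $\ip{u_t}{(D'-D)h_t}>0$ for all $t\in I$. By Lemma \ref{lem:one}(iv), $D+\alpha(D'-D)$ is then admissible for small $\alpha>0$. If there is no such $D'$, the minimax theorem provides convex weights $(b_t)_{t\in I}$ with $\sum_{t\in I}b_tu_th_t^\top\in N_\DD(D)$. After discarding zero weights and rescaling the others, this is \eqref{eq:jam}.
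\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
(i) By Lemma \ref{lem:alt} and Theorem \ref{thm:finite}, a saddle point exists and every minimizer of $\Phi(\cdot,h)$ is admissible. Admissible dictionaries are strictly feasible by the definition of $U_t$. We have $F\le\Phi(\cdot,h)$, with equality at $D$. So if $D$ is a local minimizer of $F$, it is a local, hence global, minimizer of the convex function $\Phi(\cdot,h)$. Then \eqref{eq:saddle} gives stationarity.

(ii) We may assume $\delta=0$, so all $\eps_t>0$. Fix $I$, and consider the tuples $(\theta,D,(f_t,u_t,b_t)_{t\in I})$ with $D\in\DD$, $\|u_t\|=1$ and $b_t>0$ that satisfy \eqref{eq:jam} for the thresholds $\theta\eps_t$. They form a semialgebraic set, which is a finite union of connected smooth manifolds \cite[Proposition 2.9.10]{BCR98}.

Take a smooth curve in one of these manifolds, defined on an open interval. Differentiating the first equation in \eqref{eq:jam} gives
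\[
0=\dot Df_t+D\dot f_t+\dot\theta\eps_tu_t+\theta\eps_t\dot u_t .
\]
Take the inner product with $b_tu_t$ and sum. Since $D^\top u_t=0$ and $\ip{u_t}{\dot u_t}=0$,
\[
0=\Big\langle\sum_{t\in I}b_tu_tf_t^\top,\ \dot D\Big\rangle+\dot\theta\sum_{t\in I}b_t\eps_t .
\]
The first term vanishes, because both $\dot D$ and $-\dot D$ are tangent to $\DD$. Hence $\dot\theta=0$, and $\theta$ is constant on each manifold. There are finitely many sets $I$, and $c$ does not appear in \eqref{eq:jam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
(i) By Theorem \ref{thm:opt}(i) and induction, every $D^k$ is strictly feasible and every update has a saddle point. Put $z_t^k=D^kh_t^k$ and $\hat z_t^k=D^{k+1}h_t^k$. Both belong to $U_t$, by Lemma \ref{lem:alt} and Theorem \ref{thm:finite}.

Let $(D^k,h^k)\to(D,h)$ along a subsequence. Lower semicontinuity gives $\Phi(D,h)\le F_\infty$. Since $u_t$ is continuous on $\dom j_t$, condition \eqref{eq:code} passes to the limit. Suppose $D$ is not jammed. By Lemma \ref{lem:alt} and Theorem \ref{thm:finite}, $\Phi(\cdot,h)$ has an admissible minimizer $D'$. The function $\Phi$ is continuous at $(D',h)$, so along the subsequence
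\[
\Phi(D',h)=\lim\Phi(D',h^k)\ge\lim F_{k+1}=F_\infty\ge\Phi(D,h).
\]
Thus $D$ is itself a minimizer, and $\Phi(D,h)=F_\infty$. By Theorem \ref{thm:finite} it is admissible and satisfies \eqref{eq:saddle}. Together with \eqref{eq:code}, this shows that $(D,h)$ is stationary.

(ii) By (i), the compact set $\mathcal K$ of cluster points lies in the open set where all $Dh_t\in U_t$. There $\Phi$ is analytic, and $\Phi=F_\infty$ on $\mathcal K$. Let $\Phi_+$ be $\Phi$ plus the indicator function of $\DD\times V^T$.

We use \cite[Theorem 3.1]{BDL07}. It states that if a subanalytic function $f$ has closed domain and is continuous on it, then near a critical point $a$ one has $|f-f(a)|^\vartheta\le C_0\operatorname{dist}(0,\partial f)$ for some $\vartheta<1$. Here $\partial$ is the limiting subdifferential. Apply it to $\Phi_+$ restricted to small closed balls centred in $\mathcal K$. By compactness, there is $\vartheta\in\,]1/2,1[$ such that
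\begin{equation}\label{eq:loj}
|\Phi_+-F_\infty|^\vartheta\le C_0\operatorname{dist}(0,\partial\Phi_+)
\end{equation}
at all points of $\DD\times V^T$ near $\mathcal K$.

Put $v_k=F_k-F_\infty$. Let $\tilde D^k$ be the projection of $D^k-\alpha\nabla_D\Phi(D^k,h^k)$ onto $\DD$. The gradient of $\Phi$ is bounded and Lipschitz near $\mathcal K$. So for a small fixed $\alpha>0$ and all large $k$, inequality \eqref{eq:loj} applies at $(\tilde D^k,h^k)$, and
\[
F_{k+1}\le\Phi(\tilde D^k,h^k)\le F_k-\frac1{2\alpha}\|\tilde D^k-D^k\|^2 .
\]
The optimality conditions for the projection and for $h^k$ show that
\[
\nabla\Phi(\tilde D^k,h^k)-\nabla\Phi(D^k,h^k)+\big(\alpha^{-1}(D^k-\tilde D^k),0\big)\in\partial\Phi_+(\tilde D^k,h^k).
\]
This vector has norm at most $C_0\sqrt{v_k-v_{k+1}}$. Hence $v_{k+1}^{2\vartheta}\le C_0(v_k-v_{k+1})$.

As long as $v_{k+1}>0$, it follows that $v_{k+1}^{1-2\vartheta}-v_k^{1-2\vartheta}\ge c_0$. Indeed, if $v_{k+1}\ge v_k/2$, the left side is at least $(2\vartheta-1)v_k^{-2\vartheta}(v_k-v_{k+1})$. Otherwise it is at least $(2^{2\vartheta-1}-1)v_0^{1-2\vartheta}$. Therefore $v_k=O(k^{-1-2\gamma})$, where $1+2\gamma=1/(2\vartheta-1)$. By the Cauchy--Schwarz inequality, $\sum_{l=k}^{2k-1}\sqrt{v_l-v_{l+1}}\le\sqrt{kv_k}$. Summing over dyadic blocks gives
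\begin{equation}\label{eq:tail}
\sum_{l\ge k}\sqrt{v_l-v_{l+1}}=O(k^{-\gamma}).
\end{equation}

The points $z_t^k$ and $\hat z_t^k$ are bounded and satisfy $j_t\le TF_0$. So Lemma \ref{lem:one}(v) applies to them with a common $\mu$. Combining it with the first order conditions of the two minimizations, we get
\[
v_k-v_{k+1}\ge\mu\,\E\big[\|z_t^k-\hat z_t^k\|^2+\|\hat z_t^k-z_t^{k+1}\|^2\big].
\]
By \eqref{eq:tail}, $z_t^k$ and $\hat z_t^k$ converge to a common limit $z_t$ with error $O(k^{-\gamma})$. By (i), $z_t\in U_t$. Since $\Lambda_t$ is Lipschitz near $z_t$, the multipliers $\Lambda_t(\hat z_t^k)$ converge at the same rate.

(iii) We show that, whenever an atom is used, it is close to a fixed finite set. Put $\rho_k=k^{-\gamma}$, $b_t=j_t(z_t)>0$ and $\nu_t=\Lambda_t(z_t)/b_t$. For $\delta=0$ and $p=1$, Lemma \ref{lem:one}(iii) gives $\ip{\Lambda_t(z)}{z}=j_t(z)$. As $V$ is the $\ell_1$ ball, \eqref{eq:code} implies
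\begin{equation}\label{eq:lasso}
|\ip{\Lambda_t(z_t^k)}{d_i^k}|\le j_t(z_t^k),\qquad
h_t^k(i)\ip{\Lambda_t(z_t^k)}{d_i^k}=|h_t^k(i)|\,j_t(z_t^k).
\end{equation}
In particular, $|\ip{\nu_t}{d_i^k}|\le1+O(\rho_k)$ for all $t$ and $i$.

Suppose atom $i$ is used at a large step $k$. Put $s_t=\operatorname{sign}h_t^k(i)$, and let $M_s$ be the matrix with rows $s_t\nu_t^\top$ for $s_t\ne0$. By \eqref{eq:lasso}, $M_sd_i^k=\mathbf 1+O(\rho_k)$. The vector
\[
y=\frac{\sum_th_t^k(i)\Lambda_t(\hat z_t^k)}{\sum_tb_t|h_t^k(i)|}
\]
is within $O(\rho_k)$ of a convex combination of these rows, however small the coefficients $h_t^k(i)$ are. Thus $\ip{y}{d_i^k}=1+O(\rho_k)$, and $y\ne0$.

By \eqref{eq:saddle}, $d_i^{k+1}=y/\|y\|$. The bound on $|\ip{\nu_t}{d_i^{k+1}}|$ then gives $\|y\|=\ip{y}{d_i^{k+1}}\le1+O(\rho_k)$. Consequently $\|y\|=1+O(\rho_k)$, and
\[
\|y-d_i^k\|^2\le\|y\|^2-2\ip{y}{d_i^k}+1=O(\rho_k).
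\]
So $d_i^k$ is within $O(\sqrt{\rho_k})$ of $d_i^{k+1}$ and of the row space of $M_s$. Write $M_s^+$ for the pseudoinverse. The projection of $d_i^k$ onto that row space is $M_s^+M_sd_i^k=M_s^+\mathbf 1+O(\rho_k)$. Hence both $d_i^k$ and $d_i^{k+1}$ are within $O(\sqrt{\rho_k})$ of $M_s^+\mathbf 1$.

There are finitely many sign vectors $s$, so the constants are uniform and the points $M_s^+\mathbf 1$ form a finite set. An atom does not move between consecutive uses. If it is used infinitely often, the nearby point of this set is therefore eventually the same, and the atom converges to it with error $O(\sqrt{\rho_k})$. Any other atom is eventually constant. The limit is stationary by (i).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:jam}]
For $0<b\le1$, let $D(b,\varphi)$ have atoms $(1,0,0)$ and $b(0,\cos\varphi,\sin\varphi)$. Put $y(\varphi)=4(\cos\varphi-\sin\varphi)$, and define $\bar\varphi\in\,]0,\pi/4[$ by $y(\bar\varphi)=\sqrt7$. The dictionaries with $0<\varphi<\bar\varphi$ are strictly feasible. We first show that the algorithm preserves this family.

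Let $Q=\diag(1,-1,-1)$ and $S=\diag(1,-1)$. Then $Qx_1=x_2$, $Qx_3=-x_3$, and $QDS=D$ for $D$ in the family. The optimal codes are unique, since $D$ is injective and $j_t$ is strictly convex on $U_t$. So $h_2=Sh_1$, and $h_3$ is a positive multiple of $(0,1)$. In coordinates,
\[
\sigma_1(z)=z(1)+z(3)+\sqrt{2z(1)z(3)-z(2)^2},
\]
and $z(1),z(3)>0$ on $U_1$. Hence both entries of $h_1$ are positive, and the codes span $\R^2$.

By Theorem \ref{thm:finite}(ii), the next dictionary is unique. It is therefore fixed by the symmetry $D\mapsto QDS$ of $\Phi(\cdot,h)$. Its first atom is thus a multiple of $(1,0,0)$, and its second atom is orthogonal to that vector. The multiple is $1$, because $\sigma_1$ increases with $z(1)$. Admissibility for $t=1$ and $t=3$ gives $0<\varphi<\bar\varphi$, as required.

Every cluster point has finite cost, so it equals $D(b,\varphi)$ with $b>0$ and $0\le\varphi\le\bar\varphi$. Suppose $\varphi>0$. Then \eqref{eq:jam} would require $I=\{3\}$, and each $f_3(i)u_3$ would be a multiple of $d_i$. Since $u_3\perp d_i$, this forces $f_3=0$, which is impossible as $\|x_3\|>\eps_3$. So the cluster point is stationary by Theorem \ref{thm:conv}(i), and in particular $\varphi<\bar\varphi$.

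By the identity in \eqref{eq:lasso}, applied at the cluster point, the second column of $\E[\Lambda_th_t^\top]$ is nonzero. Hence $b=1$. Minimizing the $\ell_1$ norm over a disc in the range of $D$ gives
\[
C_1=C_2=1-(\sqrt2-1)\sin\varphi,\qquad C_3=y-\sqrt{y^2-7}.
\]
For $0\le\varphi<\bar\varphi$ we have $y\le4$, and so
\[
\frac{dC_3}{d\varphi}=4(\sin\varphi+\cos\varphi)\Big(\frac{y}{\sqrt{y^2-7}}-1\Big)\ge\frac43>2(\sqrt2-1).
\]
Thus $F(D(1,\cdot))$ has a positive derivative at $\varphi$. But it is touched from above there by $\Phi(D(1,\cdot),h)$, whose derivative vanishes by stationarity. This contradiction proves that $\varphi=0$.

The dictionary $D(b,0)$ is not strictly feasible. It is therefore not stationary, and so it is jammed. At $D(b,0)$ we have $C_1=C_2=1$. The representation $f=(1,0)$ shows that $C_1,C_2\le1$ for every $\varphi$, while $C_3$ strictly decreases as $\varphi$ moves below zero. Hence $D(b,0)$ is not a local minimizer.
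\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{One step.} Let $h$ be optimal for $D$, and suppose $a_t:=\ip{u_t}{Dh_t}\ge R/\kappa$ for all $t$. Then $\kappa\ge1$, and $D$ is admissible by \eqref{eq:gu}. Let $\Gamma$ be the gap at $(D,h)$ and let $D^+$ be the next dictionary. We claim that
\begin{equation}\label{eq:descent}
F(D^+)\le F(D)-\frac{\chi\,\Gamma^2}{272\,\kappa^4F(D)}.
\end{equation}

Let $D'$ attain $\Gamma$, and let $0\le\alpha\le\chi/(18\kappa^3)$. Fix $t$ and drop the subscript. With $z=Dh$ and $\sigma=\sigma(z)$, put
\[
\xi=\alpha(D'-D)h,\qquad\zeta=36\kappa^4\alpha^2/\chi,\qquad
\beta=\ip u\xi/a-\zeta,\qquad s=\sigma(1+\beta).
\]
Then $\|\xi\|\le2R\alpha$, $|\beta|\le4\kappa\alpha\le1/2$ and $\|\beta z-\xi\|\le6\kappa R\alpha$. By \eqref{eq:gu}, $2\eps s\ge\eps\sigma\ge\chi a$. Since $sx-z-\xi=\eps su+\beta z-\xi$,
\[
\|sx-z-\xi\|^2-(\eps s)^2=-2\eps sa\zeta+\|\beta z-\xi\|^2\le-\chi a^2\zeta+36\kappa^2R^2\alpha^2\le0 .
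\]
Using $\Lambda(z)=j(z)u/a$, we conclude that
\[
j(z+\xi)\le\frac{j(z)}{1+\beta}\le j(z)(1-\beta+2\beta^2)
\le j(z)-\ip{\Lambda(z)}{\xi}+\frac{68\kappa^4\alpha^2}{\chi}j(z).
\]
Averaging gives $F(D^+)\le F(D)-\alpha\Gamma+68\kappa^4\alpha^2F(D)/\chi$. As $\Gamma\le2\kappa F(D)$, the choice $\alpha=\chi\Gamma/(136\kappa^4F(D))$ is allowed. It yields \eqref{eq:descent}.

We also use the following consequence of the encoding constraint, valid whenever $C_t(D)$ is finite:
\begin{equation}\label{eq:weak}
g_t(u)\le C_t(D)\max_{h'\in V}\ip{u}{Dh'}\qquad\text{for all }u\in\R^n .
\end{equation}

(i) Averaging the positive part of \eqref{eq:weak} gives $w\le F_k\max_{h'\in V}\ip{u}{D^kh'}$ for every unit vector $u$. Hence $F_k\ge w/R=F_0/\kappa$, and $D^kV\supset B[0,R/\kappa]$. By \eqref{eq:code}, inequality \eqref{eq:descent} applies at every step. Thus
\[
\frac{\chi}{272\kappa^4}\sum_k(\Gamma_k/F_k)^2\le\sum_k\log(F_k/F_{k+1})\le\log\kappa .
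\]

(ii) Each $D^k$ has finite cost for the preceding thresholds, so it is strictly feasible for those of step $k$. Let $u_t^k$ and $a_t^k$ be computed at step $k$. For $u=u_t^k$, inequality \eqref{eq:weak} is an equality at the thresholds of step $k$, by \eqref{eq:gu} and \eqref{eq:code}. Applying it also at the preceding thresholds shows that their enlargement lowers $C_t(D^k)$ by at least $\eta\eps_t/(Na_t^k)$.

Neither an enlargement nor an iteration increases the cost, so the total decrease is at most $F_*$. Therefore
\[
\sum_{k=1}^N\frac{1}{\min_ta_t^k}\le\frac{NTF_*}{\eta\min_t\eps_t}=\frac{N\kappa}{2R}.
\]
It follows that $\min_ta_t^k\ge R/\kappa$ for at least $N/2$ steps. At each of them \eqref{eq:descent} applies with $\chi/2$ in place of $\chi$. Summing these decreases gives $\min_k\Gamma_k^2\le1088\,\kappa^4F_*^2/(\chi N)$, which completes the proof.
\end{proof}

\end{document}
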